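# Collaborative Contextual Combinatorial Cascading Bandits with Adaptive Catalogs: Near-Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present collaborative contextual combinatorial cascading repair sampling (C⁴-RS), a polynomial-time algorithm for cascading bandits with clustered users. For $u$ users in $m$ clusters, dimension $d$, list length $K$ and horizon $T$, Zhu, Huang and Xu gave the regret bound $\tilde O(d\sqrt{mKT}+ud)$. With at most $L$ candidate items per round, we prove the bound
$$\tilde O\big(\min\{L/K,\,d\}^{1/4}\sqrt{mdT}+md^2+ud\big).$$
Up to logarithms, the leading term is smaller by a factor of at least $d^{1/4}\sqrt K$. The bound holds even when the users and the candidate items depend on earlier clicks. In this adaptive model we also prove that the leading term is optimal up to logarithms. The rate was previously known only for one user and lists of length one, through algorithms that are not polynomial-time.

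## 1 Introduction

A recommender system usually shows a short ranked list. In the cascade model, the user reads this list from the top and leaves at the first attractive item. The system learns that the earlier items were unattractive and learns nothing about the later ones.

We study this model when attraction probabilities are linear in item features and the users fall into unknown clusters with common preferences. Zhu, Huang and Xu [20] proposed the Thompson sampling algorithm C⁴-TS for this problem. For a fixed item set, their main theorem bounds the expected regret by
$$O\big(d\sqrt{mKT}\ln KT+ud\ln duT\big).\tag{1}$$
We allow the item set, which we call the catalog, to react to the history. This happens whenever purchased items are withdrawn or candidates are retrieved from recent clicks. The catalog may then point in the directions where the current estimate is worst, and confidence ellipsoids pay a factor $\sqrt d$ to guard against this.

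In this paper, we propose C⁴-RS, which learns to correct such errors. Every offered item creates two candidate corrections to the estimate. The corrections are weighted multiplicatively and fade as data arrive, while a base estimate is pulled toward the corrected predictions. Fading makes each correction cheap to learn, and the pull preserves what has been learned.

We prove that the leading term of the regret is $\tilde O(\min\{L/K,d\}^{1/4}\sqrt{mdT})$, where $\tilde O$ hides logarithms of $d,K,L,u,T$. This is at most $\tilde O(d^{3/4}\sqrt{mT})$, and it is $\tilde O(\sqrt{mdT})$ when $L=O(K)$. For catalogs of unlimited size, we still remove the factor $\sqrt K$ from (1). A lower bound shows that no algorithm has a better leading term against adaptive catalogs, apart from logarithms.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the results. Section 4 proves the upper bound, Section 5 proves the lower bound, and Section 6 concludes.

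## 2 Related Work

Kveton et al. [10] introduced cascading bandits. Linear versions were studied in [11, 21], and Thompson sampling was analyzed in [19]. Vial et al. [18] showed that weighting observations by their variance improves the dependence on $K$. Liu et al. [15] obtained regret $\tilde O(d\sqrt T)$ for one user. Choi, Lee and Oh [3] obtained $\tilde O(d\sqrt T)$ times an instance-dependent factor that can decrease with $K$. In the worst case, all these linear and contextual bounds are at least linear in $d$. Our variance weights follow [15, 18].

Online clustering of bandits began with Gentile, Li and Zappella [7]. Li and Zhang [12] extended it to cascading feedback, with the same leading term as (1). We identify clusters by initial exploration, as in [14], and claim no novelty for this step.

For ordinary linear bandits ($K=u=1$), regret $\tilde O(\sqrt{dT})$ is attainable when the catalogs are fixed in advance [4, 13]. For adaptive catalogs, the polynomial-time algorithms of [1, 6] give $\tilde O(\min\{L,d\}^{1/2}\sqrt{dT})$.

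The closest work is by Jin [8]. He showed that the minimax regret for $K=u=1$, with adaptive catalogs and Gaussian rewards, is $\tilde\Theta(\min\{L,d\}^{1/4}\sqrt{dT})$. His algorithms enumerate exponentially many "repair sequences", and he asks whether polynomial time is possible. We take three ideas from [8]: a comparator that repairs its errors using the true parameter, the charging of uncertainty to the actions played, and the planted construction behind the lower bound. Our main new ingredient is the fading mechanism of Lemma 5, which replaces the enumeration. Our weight update is an unnormalized form of Prod [2], with signed pairs as in [9]. Our sampling rule adapts inverse-gap weighting [6] and the log-determinant barrier [5] to variance-weighted lists. See [16] for related work on combinatorial semi-bandits.

## 3 Preliminaries

### 3.1 Problem Settings

There are $u$ users in $m$ unknown clusters. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$. Vectors are equal within a cluster and are at distance at least $\gamma\in(0,2]$ across clusters. The horizon $T\ge2$ is known.

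In round $t$, the environment presents a user $i_t$ and a catalog $\mathcal X_t$ with $K\le|\mathcal X_t|\le L$. Both may depend on the user vectors, on all earlier lists and clicks, and on private randomness. We denote items by their feature vectors, but distinct items may have equal features.

Item $x$ has attraction probability $w(x)=x^\top\theta_{i_t}$ and an independent outcome $y(x)\sim\mathrm{Bernoulli}(w(x))$. The agent orders a set $A_t$ of $K$ items and sees their outcomes up to and including the first click. Let $A_t^*$ consist of the $K$ most attractive items. The regret is
$$R(t)=\prod_{x\in A_t}(1-w(x))-\prod_{x\in A_t^*}(1-w(x)),\qquad \mathcal R(T)=\sum_{t=1}^TR(t).$$

### 3.2 Notations

We write $\|x\|_M=\sqrt{x^\top Mx}$, and $[z]_a^b$ for the projection of $z$ onto $[a,b]$. For functions on the catalog, $h(A)=\sum_{x\in A}h(x)$ and $\langle p,h\rangle=\sum_xp(x)h(x)$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the past, $i_t$ and $\mathcal X_t$. We omit round indices when they are clear.

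**Assumption 1 (Norms).** All item and user vectors have norm at most one, and $w(x)\in[0,1]$ for every offered item.

**Assumption 2 (Eigenvalues).** In each of the first $n_0$ visits of a user, the agent can draw an item $x_t^\circ\in\mathcal X_t$ with $\mathbb E[x_t^\circ x_t^{\circ\top}\mid\text{past},i_t]\succeq\lambda I$.

In [20], the eigenvalue condition is imposed on the algorithm's own recommendations in every round. It implies that the fixed catalog carries a distribution with second moment at least $\lambda I$. Such a distribution can be found by semidefinite programming, so Assumption 2 follows.

Our parameters are
$$D=\min\{L/K,\ d+1\},\qquad \Lambda=\ln(16dKT),\qquad \Gamma=\ln(2LT^3),$$
$$\eta=\sqrt{D/\Gamma},\qquad \rho=(D\Gamma)^{1/4},\qquad \alpha=8\rho,\qquad \beta=8\sqrt{d\Lambda}+3\rho.$$
They satisfy $\rho\ge1$, $\rho^2=\eta\Gamma=D/\eta$, $\eta\le\sqrt d$ and $\beta\ge13\sqrt d$. We also set
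$$\beta_0=1+\tfrac12\sqrt{d\ln(1+T)+2\ln(uT)},\qquad n^*=\Big\lceil\frac{32\beta_0^2}{\lambda\gamma^2}+\frac{8\ln(duT)}\lambda\Big\rceil=O\Big(\frac{d\ln(uT)}{\lambda\gamma^2}\Big).$$

### 3.3 Collaborative Contextual Combinatorial Cascading Repair Sampling

**Forming groups.** In the first $n_0$ visits of user $i$, the agent puts $x_t^\circ$ first and completes the list arbitrarily. From these visits it computes
$$G_i=I+\sum x_t^\circ x_t^{\circ\top},\qquad \bar\theta_i=G_i^{-1}\sum x_t^\circ y(x_t^\circ),\qquad \varrho_i=\beta_0/\sqrt{\lambda_{\min}(G_i)}.$$
The user joins the first group whose founder $j$ satisfies $\|\bar\theta_i-\bar\theta_j\|\le\varrho_i+\varrho_j$. If there is none, the user founds a new group.

Each group stores a matrix $V$, a response vector $f$, a base estimate $b$ and a collection of *atoms*. An atom is a vector $a$ with a weight $\omega_a$. It keeps its identity when these are updated. Initially $V=I$, $f=b=0$, and there are no atoms.

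**Algorithm 1 (C⁴-RS, one round for a user who has a group).**

1. *Bound the variances.* For $x\in\mathcal X_t$, set
$$s(x)=\|x\|_{V^{-1}},\qquad v(x)=[x^\top V^{-1}f]_0^1+\beta s(x)+1/K.$$
Let $A^\circ$ consist of the $K$ items with largest $v$, and let $\sigma=v(A^\circ)\ge1$.

2. *Predict.* For every nonzero $x\in\mathcal X_t$, create two atoms $\pm V^{-1}x/s(x)$, each of weight $\omega_0=1/(2LT)$. Set
$$\mu=b+\sum_a\omega_aa,\qquad \hat y(x)=[x^\top\mu]_0^{\min\{1,v(x)\}},\qquad U(x)=\hat y(x)+\alpha s(x).$$

3. *Choose inclusion probabilities.* If $4\beta s(A^\circ)>\sigma$, set $p=\mathbf 1_{A^\circ}$. Otherwise let $p$ maximize $\langle p,U\rangle+\epsilon_t\Psi(p)$ over $p\in[0,1]^{\mathcal X_t}$ with $\sum_xp(x)=K$. Here $\epsilon_t=\sqrt{m_td\Lambda/(\eta DT)}$, where $m_t$ is the current number of groups, and
$$\Psi(p)=\begin{cases}\sum_xv(x)\ln p(x)&\text{if }L/K\le d+1,\\ \sigma\ln\det\Sigma(p)&\text{otherwise,}\end{cases}\qquad \Sigma(p)=\sum_x\frac{p(x)}{v(x)}\psi(x)\psi(x)^\top.$$
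The lifted features are $\psi(x)=(x,\hat y(x))\in\mathbb R^{d+1}$, and the determinant is taken on their span.

4. *Recommend.* Draw a $K$-set $A_t$ with inclusion probabilities $p$. Split it into singleton blocks, and keep merging two blocks while their union has $v$-sum at most $1/2$. Show a uniformly random block first, followed by the other items. Let $S$ be the set of examined items of the first block.

5. *Update.* Put
$$Q=\sum_{x\in S}\frac{xx^\top}{v(x)},\qquad \zeta=\sum_{x\in S}\frac{y(x)-\hat y(x)}{v(x)}x.$$
The new values, marked by $+$, are
$$V^+=V+Q,\qquad f^+=f+\sum_{x\in S}\frac{y(x)}{v(x)}x,\qquad \omega_a^+=\omega_a(1+\rho\,\zeta^\top a),$$
$$V^+a^+=(V-\eta Q)a,\qquad V^+b^+=(V-\eta Q)b+\sum_{x\in S}\frac{y(x)+\eta\hat y(x)}{v(x)}x.\tag{2}$$

To draw $A_t$, lay intervals of lengths $p(x)$ end to end and select those hit by a uniformly shifted integer grid. There are at most $2LT$ atoms, and Step 3 is a concave maximization for which inverse-polynomial accuracy suffices (Lemma 4). A round therefore takes $\mathrm{poly}(d,L,T)$ arithmetic operations.

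**Theorem 1.** *Under Assumptions 1 and 2 with $n_0\ge n^*$, C⁴-RS satisfies*
$$\mathbb E[\mathcal R(T)]=O\Big((D\Gamma)^{1/4}\sqrt{mdT\Lambda}+md^2\Lambda^2\Big)+un_0,$$
*where the implied constant is absolute.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $L\ge2K$, $T\ge(mdK)^C$ and $n_0\le T^{1/8}$. For every algorithm there is an environment with $u=m$, $\gamma=1/(8m)$ and $\lambda=1/(2d)$, satisfying Assumptions 1 and 2, in which*
$$\mathbb E[\mathcal R(T)]\ge c\,D^{1/4}\sqrt{mdT/\ln T}.$$

In the range of Theorem 2 we have $n^*\le T^{1/8}$, and the additive terms of Theorem 1 are of lower order. The two bounds then match up to logarithms.

**Remark 1 (Comparison with (1)).** For $n_0=n^*$, the term $un_0$ has the order of the second term of (1), which treats $\lambda$ and $\gamma$ as constants. For a very large or infinite catalog, divide the unit ball into grid cells of diameter $1/(KT)$ and keep at most $K$ items per cell. This costs at most $1/T$ per round and gives $\Gamma=O(d\Lambda)$. Since $\min\{T,md^2\Lambda^2\}\le d\Lambda\sqrt{mT}$, the regret is then $O(d\Lambda\sqrt{mT})+un^*$ for every horizon.

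**Remark 2 (Prior knowledge).** The algorithm does not use $m$, and it uses $\lambda$ and $\gamma$ only to choose $n_0$. If they are unknown, take $n_0=\lceil\sqrt T/u\rceil$. Then either $n_0\ge n^*$ or $T<(un^*)^2$, so Theorem 1 holds with $(un^*)^2$ as its last term. If the clusters are known, Assumption 2 and the last term are unnecessary. In particular, the case $K=u=1$ answers the question of [8] for binary rewards, up to an additive $\tilde O(d^2)$.

## 4 Regret Analysis

### 4.1 Proof Outline

Part 1 shows that the groups agree with the clusters with high probability.

Part 2 bounds the regret within the groups. The key fact is Lemma 5. It splits the prediction error on the whole catalog into a part of size at most $\alpha s(x)$ and a remainder that is linear in $\psi(x)$. On the observed items, the weighted squares of the remainder sum to only $O(d\Lambda/\eta)$. The first part costs $O(\alpha\sqrt{mdT\Lambda})$ in regret. The sampling rule makes the remainder cost $O(\sqrt{DmdT\Lambda/\eta})$. Our choice of $\eta$ balances the two. The lemmas are collected in Section 4.4.

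### 4.2 Proof of Part 1

**Definition 1.** *Let $E^c(t)$ be the event that any two users assigned before round $t$ share a group if and only if they share a cluster.*

Apply both parts of Lemma 1 to the initial visits of each user, with failure probability $1/(uT)$ each. This is possible because $n_0\ge8\ln(duT)/\lambda$. With probability at least $1-2/T$, every user who completes these visits satisfies
$$\|\bar\theta_i-\theta_i\|_{G_i}\le\beta_0,\qquad \lambda_{\min}(G_i)>\lambda n_0/2\ge16\beta_0^2/\gamma^2.$$
Hence $\|\bar\theta_i-\theta_i\|\le\varrho_i<\gamma/4$. Users in the same cluster then pass the joining test. Users in different clusters fail it, since $\|\bar\theta_i-\bar\theta_j\|\ge\gamma-\varrho_i-\varrho_j>\varrho_i+\varrho_j$. Thus $E^c(t)$ holds for all $t$ with probability at least $1-2/T$. The initial visits cost at most $un_0$.

### 4.3 Proof of Part 2

For a group, let $\theta$ be the vector of its founder.

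**Definition 2.** *Let $E^\theta(t)$ be the event that every group satisfies $\|V^{-1}f-\theta\|_V\le\beta$ at the start of round $t$. Round $t$ is* sound *if $E^c(t')$ and $E^\theta(t')$ hold for all $t'\le t$.*

Soundness is determined before the round begins. By Part 1 and Lemma 2, all rounds are sound with probability at least $1-(m+2)/T$. Unsound rounds therefore cost at most $m+2$ in expectation. From now on we consider only sound rounds of Algorithm 1.

**Basic facts.** By $E^\theta(t)$,
$$w(x)+1/K\le v(x)\le w(x)+2\beta s(x)+1/K.\tag{3}$$

Each block is a singleton or has $v$-sum at most $1/2$, and $S$ contains at most one click. Also $s\le1$ and $s\le v/\beta$. It follows that
$$\ell_t:=\sum_{x\in S}\frac{s(x)^2}{v(x)}\le\frac1\beta,\qquad \sum_{S}|y-\hat y|\le\frac32,\qquad \sum_S|y-w|\le\frac32,\qquad \sum_S|w-\hat y|\le1.\tag{4}$$

We have $\det V^+\ge(1+\ell_t)\det V$ and $V\preceq(1+K^2T)I$. So, over the rounds of one group,
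$$\sum_t\ell_t\le2d\ln(1+K^2T)\le4d\Lambda.\tag{5}$$

After merging, at most one block has $v$-sum at most $1/4$. There are thus at most $4\sigma+1\le5\sigma$ blocks. By (3), each item of the first block is examined with probability at least $1/2$. Hence
$$\mathbb P_t(x\in S)\ge p(x)/(10\sigma).\tag{6}$$

Finally, the event $x\in S$ is conditionally independent of $y(x)$. We may therefore average over $y(x)$ term by term when taking the expectation of a sum over $S$.

**Rounds with $4\beta s(A^\circ)>\sigma$.** By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E_t\ell_t\ge\frac1{10\sigma}\sum_{A^\circ}\frac{s^2}{v}\ge\frac{s(A^\circ)^2}{10\sigma^2}\ge\frac1{160\beta^2}.$$
Thus $R(t)\le1\le160\beta^2\,\mathbb E_t\ell_t$.

**Other rounds.** By (3), $\sigma\le1+w(A_t^*)+\sigma/2$, so $\sigma\le2(1+w(A_t^*))$. Lemma 3 gives
$$\mathbb E_tR(t)\le\frac{12}\sigma\langle\mathbf 1_{A_t^*}-p,w\rangle.$$
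Let $r$ and $\mathcal L_t=\sum_Sr^2/v$ be as in Lemma 5, so that $U+r-2\alpha s\le w\le U+r$. By Lemma 4,
$$\langle\mathbf 1_{A_t^*}-p,w\rangle\le\langle\mathbf 1_{A_t^*}-p,U+r\rangle+2\alpha\langle p,s\rangle\le2\epsilon_t\sigma D+\frac1{2\epsilon_t}\sum_x\frac{pr^2}v+2\alpha\langle p,s\rangle.$$
By (6), $\sum_x pr^2/v\le10\sigma\,\mathbb E_t\mathcal L_t$. Since $\langle p,v\rangle\le\sigma$, we also have $\langle p,s\rangle^2\le\sigma\sum_x ps^2/v\le10\sigma^2\,\mathbb E_t\ell_t$.

In both kinds of round, therefore,
$$\mathbb E_tR(t)\le24\epsilon_tD+\frac{60}{\epsilon_t}\mathbb E_t\mathcal L_t+76\alpha\sqrt{\mathbb E_t\ell_t}+160\beta^2\,\mathbb E_t\ell_t.\tag{7}$$

**Summation.** We sum (7) over the sound rounds and take expectations.

- Since $m_t\le m$, the first term contributes at most $24\rho\sqrt{mdT\Lambda}$.
- In rounds of the $j$-th group founded, $m_t\ge j$. By Lemma 5, the second term contributes at most
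$$\sum_{j=1}^m60\sqrt{\frac{\eta DT}{jd\Lambda}}\cdot\frac{10d\Lambda}\eta\le1200\rho\sqrt{mdT\Lambda}.$$
- By (5) and the Cauchy–Schwarz inequality, the third contributes at most $76\alpha\sqrt{4mdT\Lambda}$.
- By (5), the fourth contributes at most $640\beta^2md\Lambda=O(md^2\Lambda^2+\rho^2md\Lambda)$.

If $\rho^2md\Lambda\le T$, then $\rho^2md\Lambda\le\rho\sqrt{mdT\Lambda}$. Otherwise $\rho\sqrt{mdT\Lambda}>T$ and the theorem is trivial. Together with Part 1, this proves Theorem 1. ∎

### 4.4 Technique Lemmas

**Lemma 1 (Known concentration bounds).**

(a) [1, Theorem 2] *Let $x_j$ be predictable, and let $y_j\in\{0,1\}$ have conditional mean $x_j^\top\theta$, where $\|\theta\|\le1$. Put $G_n=I+\sum_{j\le n}x_jx_j^\top$. With probability at least $1-\delta$, for all $n$,*
$$\Big\|G_n^{-1}\sum_{j\le n}x_jy_j-\theta\Big\|_{G_n}\le1+\tfrac12\sqrt{\ln\det G_n+2\ln(1/\delta)}.$$

(b) [17, Theorem 3.1] *For a finite adapted sequence of $d\times d$ matrices $0\preceq X_j\preceq I$ and any $z>0$,*
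$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum X_j\big)\le z/2\ \text{ and }\ \lambda_{\min}\big(\sum\mathbb E[X_j\mid\text{past}]\big)\ge z\Big)\le de^{-z/8}.$$

**Lemma 2 (Weighted confidence ellipsoid).** *For each $j\le m$, with probability at least $1-1/T$, the $j$-th group satisfies $\|V^{-1}f-\theta\|_V\le\beta$ initially and after each of its sound rounds.*

*Proof.* Condition on the history up to the founding of the group. Enumerate the items of the sets $S$ in its sound rounds, in order of examination. Put
$$M_n=\sum_{i\le n}\frac{y_i-w_i}{v_i}x_i,\qquad W_n=I+\sum_{i\le n}\frac{x_ix_i^\top}{v_i}.$$
Fix $q\in\mathbb R^d$. The condition $\|q\|_{W_n}\le\beta$ is determined before $y_n$ is seen, and once it fails it fails forever. While it holds, $|q^\top x_n|\le\beta s(x_n)\le v_n$. Using $w_n\le v_n$ and $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E\big[e^{q^\top x_n(y_n-w_n)/v_n}\mid\text{past}\big]\le e^{(q^\top x_n)^2/v_n}.$$
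By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\beta^2/16}$,
$$q^\top M_n\le\|q\|_{W_n}^2+\beta^2/16\quad\text{whenever }\|q\|_{W_n}\le\beta.\tag{8}$$

Take a net of the ball of radius $\beta/4$ with resolution $\beta/(16\sqrt{1+K^2T})$ and size at most $(13K\sqrt T)^d\le e^{d\Lambda}$. Then (8) holds on the whole net except with probability $e^{-3d\Lambda}\le1/T$.

If $M_n\ne0$, some net point $q$ is within $W_n$-distance $\beta/16$ of $\frac\beta4W_n^{-1}M_n/\|M_n\|_{W_n^{-1}}$. For this point, (8) gives
$$\tfrac{3\beta}{16}\|M_n\|_{W_n^{-1}}\le\big(\tfrac{5\beta}{16}\big)^2+\tfrac{\beta^2}{16}.$$
So $\|M_n\|_{W_n^{-1}}\le41\beta/48$. At the end of a round, $\|V^{-1}f-\theta\|_V\le\|M_n\|_{W_n^{-1}}+1\le\beta$. ∎

**Lemma 3 (Linearization).** *Let $W^*=w(A_t^*)$ and $\Delta=W^*-w(A_t)$. Then*
$$(1-W^*)\Delta\le R(t)\le\frac{6\Delta}{1+W^*}.$$

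*Proof.* Sort both sets by attraction, so that $w_k\le w_k^*$ for all $k$. Put $w_k(z)=w_k+z(w_k^*-w_k)$. Then
$$R(t)=\int_0^1\sum_k(w_k^*-w_k)\prod_{j\ne k}(1-w_j(z))\,dz.$$
Each product lies between $1-W^*$ and $e^{1-w(A_t)-z\Delta}$. This gives the lower bound, and also $R(t)\le e\int_{W^*-\Delta}^{W^*}e^{-z}dz$. The average of $e^{-z}$ over this interval is at most its average over $[0,W^*]$, which is at most $\min\{1,1/W^*\}\le2/(1+W^*)$. ∎

**Lemma 4 (Sampling rule).** *Let $p$ be the maximizer in Step 3, and write $\epsilon=\epsilon_t$. For every $K$-set $A$ and every function $r(x)=q^\top\psi(x)$,*
$$\langle\mathbf 1_A-p,U+r\rangle\le2\epsilon\sigma D+\frac{\|r\|_p^2}{2\epsilon},\qquad\text{where }\|r\|_p^2=\sum_x\frac{p(x)r(x)^2}{v(x)}.$$
*For a feasible point whose objective is within $\epsilon/(8K)$ of the maximum, the same holds with the right side multiplied by $3/2$.*

*Proof.* The objective is finite, and hence differentiable, at $p$. For the first barrier, $\partial_x\Psi=v(x)/p(x)$ and $\langle p,\nabla\Psi\rangle=v(\mathcal X_t)\le\sigma L/K$. For the second, $\partial_x\Psi=\sigma\|\psi(x)\|_{\Sigma(p)^{-1}}^2/v(x)$ and $\langle p,\nabla\Psi\rangle\le\sigma(d+1)$. First-order optimality therefore gives
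$$\langle\mathbf 1_A-p,U\rangle+\epsilon\sum_{x\in A}\partial_x\Psi\le\epsilon\sigma D.$$
In both cases the Cauchy–Schwarz inequality gives $r(A)^2\le\|r\|_p^2\sum_{x\in A}\partial_x\Psi$. For the second barrier this uses $|r(x)|\le\|r\|_p\|\psi(x)\|_{\Sigma(p)^{-1}}$ and $v(A)\le\sigma$. Hence
$$\langle\mathbf 1_A-p,U\rangle+r(A)\le\epsilon\sigma D+\|r\|_p^2/(4\epsilon).\tag{9}$$
Every feasible $p$ also satisfies
$$-\langle p,r\rangle\le\sqrt\sigma\|r\|_p\le\epsilon\sigma+\|r\|_p^2/(4\epsilon).\tag{10}$$
Adding (9) and (10) proves the first claim, since $D\ge1$.

Let $\tilde p$ be an approximate maximizer. By first-order optimality at $p$, the Bregman divergence of $-\Psi$ between $\tilde p$ and $p$ is at most $1/(8K)$. Let $z$ be any ratio $\tilde p(x)/p(x)$ for the first barrier, or any eigenvalue of $\Sigma(p)^{-1}\Sigma(\tilde p)$ for the second. Then $z-1-\ln z\le1/8$, so $z\in[1/2,2]$. It follows that $\|r\|_p^2\le2\|r\|_{\tilde p}^2$ and $\langle p-\tilde p,U\rangle\le\epsilon/8+\epsilon\sigma D\ln2\le\epsilon\sigma D$. Combine these with (9) at $p$ and (10) at $\tilde p$. ∎

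**Lemma 5 (Fading repairs).** *Fix a group. In each of its sound rounds there is a vector $\nu$, determined before the list is drawn, such that*
$$|x^\top(\nu-\theta)|\le\alpha s(x)\quad\text{for all }x\in\mathcal X_t.\tag{11}$$
*Moreover, with $r(x)=x^\top\nu-\hat y(x)$ and $\mathcal L_t=\sum_{x\in S}r(x)^2/v(x)$, the sum over these rounds satisfies*
$$\mathbb E\sum_t\mathcal L_t\le10d\Lambda/\eta.$$

*Proof.* The sound rounds form an initial segment of the group's rounds. All sums over time are restricted to them.

*Step 1: atoms fade.* We have $QV^{-1}Q\preceq\ell_tQ$, and $\eta\ell_t\le1/2$ by (4). So every vector $a$ satisfies
$$\|(V-\eta Q)a\|_{V^{-1}}^2\le\|a\|_V^2-\eta\|a\|_Q^2.\tag{12}$$
An atom is created with $\|a\|_V=1$. Since $V^+\succeq V$, (2) and (12) show that over its lifetime
$$\|a_t\|_{V_t}\le1,\qquad\sum_t\|a_t\|_{Q_t}^2\le1/\eta.\tag{13}$$

*Step 2: the comparator.* Let $\nu=b+\sum_ac_aa$ and $\Phi=\|\nu-\theta\|_V^2$. Each coefficient $c_a\ge0$ is chosen in the round that creates $a$ and is never changed afterwards.

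New coefficients start at zero. While (11) fails, some new atom satisfies $a^\top V(\theta-\nu)>\alpha$, and we increase its coefficient by $\alpha$. Each such *repair* lowers $\Phi$ by at least $\alpha^2$, so the process stops with (11) satisfied. Over all rounds, repairs lower $\Phi$ by at least $\alpha\sum_ac_a$.

Now let $\nu$ and $\Phi$ be the values after the repairs of a round, and put
$$e=\nu-\theta,\qquad\xi=\sum_S\frac{y-w}vx,\qquad h=\sum_S\frac rvx.$$
By (2) and linearity,
$$V^+(\nu^+-\theta)=Ve+\xi-\eta h=(V-\eta Q)e+\xi+\eta\sum_S\frac{\hat y-w}vx.\tag{14}$$
The second form, with (4) and (12), gives $\sqrt{\Phi^+}\le\sqrt\Phi+(3/2+\eta)/\beta\le\sqrt\Phi+1$. Initially $\Phi\le1$. Hence $\Phi\le T^2$ at the start of every round, and every $c_a\le T^2$.

*Step 3: drift of the potential.* We have $\|h\|_{V^{-1}}^2\le\ell_t\mathcal L_t$. The first form in (14) gives
$$\Phi^+\le\Phi+2e^\top\xi-2\eta\,e^\top h+2\|\xi\|_{V^{-1}}^2+2\eta^2\ell_t\mathcal L_t.$$
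Since $\hat y(x)$ is the projection of $x^\top\mu$ onto an interval containing $w(x)$, we have $(w-\hat y)(x^\top\mu-\hat y)\le0$. Using $x^\top e=r+\hat y-w$, we obtain
$$e^\top h=\mathcal L_t-\sum_S\frac{(w-\hat y)r}v\ge\mathcal L_t-\sum_S\frac{w-\hat y}v\,x^\top(\nu-\mu).$$
The last sum has the same conditional mean as $\zeta^\top(\nu-\mu)$. The terms of $\xi$ are martingale differences in order of examination. Thus $\mathbb E_t\xi=0$, and $\mathbb E_t\|\xi\|_{V^{-1}}^2\le\mathbb E_t\ell_t$ by (3). With $2\eta\ell_t\le1$, we conclude that
$$\mathbb E_t\Phi^+\le\Phi-\eta\,\mathbb E_t\mathcal L_t+2\,\mathbb E_t\ell_t+2\eta\,\mathbb E_t[\zeta^\top(\nu-\mu)].\tag{15}$$

*Step 4: learning the coefficients.* We have $\zeta^\top(\nu-\mu)=\sum_a(c_a-\omega_a)\zeta^\top a$. Fix an atom, write $z_t=\zeta_t^\top a_t$, and let $\omega$ be its weight after the last sound round. By (4) and (13), $\rho|z_t|\le3\rho/(2\beta)\le1/2$. The weight update then gives
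$$\rho\sum_t\omega_{a,t}z_t=\omega-\omega_0,\qquad\ln\frac\omega{\omega_0}\ge\rho\sum_tz_t-\rho^2\sum_tz_t^2.$$
Maximizing over $\omega>0$ and using $c_a\le T^2$ shows that $c_a\ln(\omega/\omega_0)-\omega\le c_a\ln(T^2/\omega_0)=c_a\Gamma$. Therefore
$$\sum_t(c_a-\omega_{a,t})z_t\le\frac{c_a\Gamma+\omega_0}\rho+\rho c_a\sum_tz_t^2.\tag{16}$$

By the Cauchy–Schwarz inequality and (4),
$$z_t^2\le\frac32\sum_S\frac{(x^\top a_t)^2\,|y-\hat y|}{v^2}.$$
The mean of $|y(x)-\hat y(x)|$ is at most $2v(x)$, so $\mathbb E_tz_t^2\le3\,\mathbb E_t\|a_t\|_{Q_t}^2$. The coefficient $c_a$ is determined before any $z_t$ of this atom is drawn. Hence (13) gives $\mathbb E[c_a\sum_tz_t^2]\le3\,\mathbb E[c_a]/\eta$.

Sum (16) over the at most $2LT$ atoms and use $\Gamma/\rho=\rho/\eta$:
$$2\eta\,\mathbb E\sum_t\zeta_t^\top(\nu_t-\mu_t)\le8\rho\,\mathbb E\sum_ac_a+2\eta/\rho.$$

*Step 5: cancellation.* Sum (15) over time and include the decrease due to repairs. Since $\Phi\ge0$, (5) gives
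$$\eta\,\mathbb E\sum_t\mathcal L_t\le1+8d\Lambda+2\eta/\rho+(8\rho-\alpha)\,\mathbb E\sum_ac_a.$$
The last term vanishes because $\alpha=8\rho$, and $1+2\eta/\rho\le2d\Lambda$. ∎

## 5 Lower Bound

We prove Theorem 2 by adapting the planted construction of [8] to lists and clicks. We first analyze an auxiliary game with Gaussian latent variables, and then couple it with an admissible environment. Put
$$k=d-2,\qquad N=\min\{\lfloor L/K\rfloor,k\},\qquad B=\Big\lfloor\frac k{96\sqrt N}\Big\rfloor,\qquad n=\Big\lfloor\frac T{2mB}\Big\rfloor,$$
$$\kappa=B^{-1/2},\qquad\delta=\frac{\sqrt{N/n}}{37\kappa k},\qquad H=1+2\sqrt{\ln T}.$$
For large $C$, we have $B\ge2$ and $N\ge\max\{2,D/2\}$.

**The auxiliary game.** User $i$ has $\theta_i=(\frac12,\frac i{8m},T^{-1/4}\vartheta_i)$, with independent $\vartheta_i\sim\mathcal N(0,I_k)$. Each user first makes $n_0$ visits. In these, the catalog consists of $K$ copies of $(e_1\pm e_j)/\sqrt2$, with a uniform sign and a uniform $j\in\{2,\dots,d\}$. This gives Assumption 2. In the auxiliary game, the clicks of these visits are generated as if $\vartheta_i=0$.

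Each user then receives $B$ stages of $n$ rounds. All leftover rounds offer $K$ copies of $e_1$. We drop the user index.

At the start of a stage, suppose that the law of $\vartheta$ given the history is $\mathcal N(\bar\vartheta,P^{-1})$. Here the history includes the indices $J$, the vectors $g_j$, and the activity indicators and variables $Y$ of earlier stages, all defined below. Let $z=P^{1/2}(\vartheta-\bar\vartheta)$. Draw $J$ uniformly from $\{1,\dots,N\}$. Draw independent standard Gaussian vectors $g'$ and $g_j$ for $j\ne J$, and set $g_J=\kappa z+\sqrt{1-\kappa^2}\,g'$.

Throughout the stage, the catalog holds $K$ copies of each item
$$x_j=\frac1{4K}\Big(2-\frac{2\delta}Hg_j^\top P^{1/2}\bar\vartheta,\ \ 0,\ \ \frac{\delta T^{1/4}}HP^{1/2}g_j\Big),\qquad\text{so that}\quad x_j^\top\theta=\frac{1+\delta g_j^\top z/H}{4K}.$$
An examined copy of $x_j$ is *active* with probability $1/K$. An active copy generates $Y\sim\mathcal N(\delta g_j^\top z,1)$ and is clicked with probability $(1+[Y/H]_{-1}^1)/4$. Inactive copies are not clicked.

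Only $g_J$ and the variables $Y$ contribute to the likelihood of $\vartheta$. So its law after the stage is again Gaussian, with precision
$$P^+=\frac P{1-\kappa^2}+\delta^2\sum_{\text{active copies}}P^{1/2}g_jg_j^\top P^{1/2}.\tag{17}$$

**The planted item is hard to find.** Write $z=\kappa g_J+\sqrt{1-\kappa^2}\,z'$. Given the history, $g_1,\dots,g_N,z'$ are independent standard Gaussian vectors, independent of $J$. The matrix with columns $g_j$ has operator norm at most $3\sqrt k$, except with probability $e^{-k/2}$. Condition on such a matrix and on $z'$.

Let $\mathbb P_j$ be the law of the stage when $J=j$. Let $\mathbb P_0$ be its law when $z$ is replaced by $\sqrt{1-\kappa^2}\,z'$. The catalog is the same under all these laws, and the expected number of active copies is at most $n$. By the chain rule,
$$\frac1N\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{n\delta^2\kappa^2}{2N}\max_l\sum_j(g_l^\top g_j)^2\le\frac{81n\delta^2\kappa^2k^2}{2N}\le\frac1{32}.$$
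By Pinsker's inequality, in each round the expected fraction of the list occupied by copies of $x_J$ is at most $1/N+1/8\le5/8$.

**The planted item is better.** Now condition only on the history. We have $\|z\|^2\ge k/2$ except with probability $e^{-k/16}$. Given such a $z$, and for $j\ne J$, the variable $(g_J-g_j)^\top z$ is Gaussian with mean $\kappa\|z\|^2$ and variance at most $2\|z\|^2$. It is below $\kappa k/4$ with probability at most $e^{-k/(32B)}\le e^{-3\sqrt N}\le1/(32N)$.

Let $Z_t$ be the fraction of the list not occupied by copies of $x_J$, multiplied by the indicator that all these gaps are at least $\kappa k/4$. Then
$$\mathbb EZ_t\ge\tfrac38-e^{-k/2}-e^{-k/16}-\tfrac1{32}\ge\tfrac5{16}.\tag{18}$$

**The features are admissible.** The ratio $g_j^\top Pg_j/\operatorname{tr}P$ is a convex combination of squared standard Gaussians. Hence $\mathbb E\exp(g_j^\top Pg_j/(4\operatorname{tr}P))\le\sqrt2$, and $\mathbb E\max_jg_j^\top Pg_j\le4\ln(2N)\operatorname{tr}P$, both given the history. By (17), a stage multiplies $\mathbb E\operatorname{tr}P$ by at most $1+2\kappa^2+4n\delta^2\ln(2N)$. Since $B\kappa^2=1$ and $4Bn\delta^2\le1$, we have $\mathbb E\operatorname{tr}P\le2e^2Nk$ throughout.

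The vectors $\vartheta,\bar\vartheta,z,g_j$ have expected squared norm at most $k$. By Markov's inequality and a union bound, there is an absolute constant $C_0$ such that, with probability at least $0.99$, all these norms and traces are at most $(md)^{C_0}$ for all users and stages. Call this event *regularity*.

We have $\delta\le(md)^{O(1)}T^{-1/2}$. So for large $C$, regularity implies $T^{-1/4}\|\vartheta\|\le1/8$, $\|x_j\|\le1$ and $\delta|g_j^\top z|\le1$. Assumption 1 then holds, and all attractions in the stages lie in $[0,1/(2K)]$.

**The real environment.** The real environment uses the same construction with true Bernoulli clicks. After each round of a stage, it privately draws the activity indicators and the variables $Y$ from their auxiliary conditional law given $\vartheta$ and the observed outcomes. It updates $\bar\vartheta$ and $P$ by the same formulas. If a regularity bound fails, all remaining stages offer $K$ copies of $e_1$. A vector $\vartheta_i$ that violates its bound is replaced by zero from the start. This environment always satisfies both assumptions.

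Under regularity, the click probability of an examined item differs between the two games by at most $T^{-1/4}(md)^{C_0}$ in the initial visits. In the stages it differs by at most $\mathbb E(|Y|-H)_+/(4K)\le T^{-2}/K$. So the games can be coupled to be regular and identical, except with probability
$$0.01+mKT^{-1/8}(md)^{C_0}+1/T\le1/16.$$

When the coupling succeeds, Lemma 3 with $W^*\le1/2$ gives $R(t)\ge Z_t\,\delta\kappa k/(32H)$. With (18), this yields
$$\mathbb E[\mathcal R(T)]\ge mBn\cdot\frac{\delta\kappa k}{128H}=\Omega\Big(\frac{\sqrt{mBNT}}H\Big)=\Omega\Big(D^{1/4}\sqrt{\frac{mdT}{\ln T}}\Big).$$
Some fixed choice of $\vartheta_1,\dots,\vartheta_m$ attains at least this average. ∎

## 6 Conclusion

For long horizons and adaptive catalogs, the minimax regret of clustered contextual cascading bandits is $\min\{L/K,d\}^{1/4}\sqrt{mdT}$ up to logarithms, and C⁴-RS attains it in polynomial time. The guarantee concerns a new algorithm and does not sharpen the analysis of C⁴-TS itself. The lower bound relies on adaptivity and does not apply to a fixed catalog. It remains open whether the additive term $md^2$ can be reduced, and whether the same regret is possible with memory polylogarithmic in $T$.
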